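# A Short Proof and a Correction of the Convergence Rate of Extrapolated Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the main theorem of Cai, Ma, Dong and Yang (2023). It states that the *extrapolated random tree for regression* (ERTR) has excess risk of order $(\log n/n)^{2(k+\alpha)/(2(k+\alpha)+d)}$ whenever the regression function lies in $C^{k,\alpha}$ and the design density is bounded above and below. We show that this statement is false for every $k\ge1$, and we give a short proof of its conclusion for exactly those densities for which it is true. These include every density bounded above and below when $k=0$, and every such density in $C^{k-1,\alpha}$ when $k\ge1$. The latter smoothness exponent cannot be lowered. The proof uses Taylor's formula, Hoeffding's inequality at a single point, and Jensen's inequality. It needs no VC theory, covering numbers or union bounds. We also obtain a short proof of the lower bound for the tree without extrapolation, under weaker assumptions.

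## 1. Introduction

Regression trees predict by averaging the responses in a cell. Their bias is typically of the order of the cell diameter, however smooth the regression function may be. A classical remedy for such bias is to combine estimates at several scales so that the leading error terms cancel, as in Richardson extrapolation and the generalized jackknife (Schucany & Sommers, 1977). This idea has been applied to nearest neighbors by Okuno & Shimodaira (2020) and to Mondrian forests by Cattaneo et al. (2023). Cai et al. (2023) apply it inside a single tree: ERTR shrinks a cell toward the query point and extrapolates the resulting averages to a cell of size zero.

Theorem 3.1 of Cai et al. (2023) asserts that ERTR attains the minimax rate of Stone (1982), up to a logarithm, on every Hölder class. Theirs is the only argument for it that we know. Its stochastic part uses the VC dimension of boxes, a covering number estimate, separate Bernstein and union bounds for a numerator and a denominator, and a perturbation bound for their ratio. The recent general theory of local averaging by Bettinger et al. (2026), which treats Lipschitz functions, also rests on VC classes.

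The deterministic part of the argument has a gap. Proposition 2.4 of Cai et al. (2023) expands a local average as a polynomial in the shrinkage ratio $r$. However, the coefficients $b_j$ defined at the end of its proof involve the density at $x+r(z-x)$, so they depend on $r$, and extrapolation need not cancel them. The effect of the design on the bias of local averages is well known (Fan, 1992). Indeed, both Okuno & Shimodaira (2020) and Cattaneo et al. (2023) assume a smooth density, the latter with one derivative fewer than the regression function.

Our contributions are the following.

(i) We give a short, self-contained analysis of ERTR under the original hypotheses. It yields the claimed rate, with the claimed probability, under a condition on the design that is both necessary and sufficient. The whole proof is in Appendix B.1.

(ii) We show that the gap cannot be closed. For every $k\ge1$ there is a density between $1/2$ and $3/2$ for which the claimed rate fails at every depth, even for a linear regression function. We therefore do not prove the theorem in its printed generality, and no proof can.

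(iii) We reprove the lower bound for the tree without extrapolation (Cai et al., 2023, Theorem 3.2). The conditions on the gradient are replaced by the requirement that the function is not constant.

## 2. Methodology

This section fixes the notation and recalls the estimators of Cai et al. (2023), which we use without modification.

### 2.1. Preliminaries

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\sim\mathrm P$, with $X\in[0,1]^d$, and let $f(x):=\mathbb E(Y\mid X=x)$. We write $\|\cdot\|$ for the norm of $L_2(\mathrm P_X)$. For the least squares loss, the excess risk of a function $g$ is
$$\mathcal R_{\mathrm P}(g)-\mathcal R^*_{\mathrm P}=\|g-f\|^2 .$$

For an integer $k\ge0$ and $\alpha\in(0,1]$, the space $C^{k,\alpha}$ consists of the functions with bounded derivatives up to order $k$ whose derivatives of order $k$ are $\alpha$-Hölder. We put $s:=k+\alpha$. By Taylor's formula, such a function differs at $y$ from its Taylor polynomial of degree $k$ at $x$ by $O(\|y-x\|_\infty^s)$.

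The hypotheses of the original theorem are as follows.

**Assumption 2.1.** We have $|Y|\le M$ and $f\in C^{k,\alpha}$, and $\mathrm P_X$ has a density $q$ with $0<\underline c\le q\le\overline c$ on $[0,1]^d$.

Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $\mathrm P,d,k,\alpha$ and on the fixed integers $V,L$ introduced below. They never depend on $n$, the depth, the partition or the query point. In the upper bounds, they depend on $\mathrm P$ only through $M$, $\underline c$, $\overline c$ and the Hölder constants involved.

### 2.2. Random Tree and Homothetic Random Tree

Starting from $[0,1]^d$, bisect every cell across one of its longest sides, chosen at random independently of the data. After $p$ rounds we have a partition $\pi_p$. Put $h:=2^{-p/d}$. Each cell has volume $2^{-p}$. Its sides are dyadic intervals of length $2^{-\lfloor p/d\rfloor}$ or $2^{-\lceil p/d\rceil}$, hence between $h/2$ and $2h$. All our results hold for every realization of the partition, so we regard it as fixed.

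Let $A(x)$ be the cell containing $x$. For $0<r\le1$, set
$$A_r(x):=x+r\,(A(x)-x),\qquad f_{\mathrm D,r}(x):=\frac{\sum_{l=1}^n Y_l\,\mathbf 1\{X_l\in A_r(x)\}}{\sum_{l=1}^n\mathbf 1\{X_l\in A_r(x)\}},$$
with $0/0:=0$. The boxes $A_r(x)$ increase with $r$ and have volume $r^d2^{-p}$. The *random tree for regression* (RTR) is $f_{\mathrm D}:=f_{\mathrm D,1}$.

### 2.3. Extrapolated Random Tree for Regression

Fix integers $V-1\ge L\ge0$ and let $r_i:=i/V$. ERTR fits a polynomial of degree at most $L$ to the points $(r_i,f_{\mathrm D,r_i}(x))$, $1\le i\le V$, by least squares, and returns its value at zero. The Vandermonde matrix $R:=(r_i^{\,j})_{1\le i\le V,\,0\le j\le L}$ has full column rank, so
$$f_{\mathrm{D,E}}(x)=\sum_{i=1}^Vw_i\,f_{\mathrm D,r_i}(x),\qquad w^\top:=(1,0,\dots,0)(R^\top R)^{-1}R^\top .$$
The identity $w^\top R=(1,0,\dots,0)$ says that
$$\sum_{i=1}^V w_i\,u(r_i)=u(0)\quad\text{for every polynomial }u\text{ of degree at most }L. \tag{1}$$
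The number $W:=\sum_i|w_i|$ depends only on $V$ and $L$. RTR is the case $V=1$, $L=0$.

The population version of ERTR is the linear operator
$$Hg(x):=\sum_{i=1}^Vw_i\,\mathbb E\big(g(X)\mid X\in A_{r_i}(x)\big).$$
We measure its error on the finitely many monomials $g_\nu(x):=x_1^{\nu_1}\cdots x_d^{\nu_d}$ of total degree $|\nu|\le k$ by the *design bias*
$$\Delta_p:=\max_{|\nu|\le k}\|Hg_\nu-g_\nu\| .$$
This quantity depends on $q$ and $\pi_p$, but not on $f$ or the sample.

## 3. Theoretical Results

Section 3.1 gives the corrected form of the main theorem. Section 3.2 shows that a correction is unavoidable, and Section 3.3 treats RTR.

### 3.1. Convergence Rates for ERTR in $C^{k,\alpha}$

Let
$$\rho_n:=(\log n/n)^{2s/(2s+d)},\qquad 2^{p_n}\asymp(n/\log n)^{d/(2s+d)} .$$
This is the depth $p_n\asymp\log(n/\log n)$ chosen in the proof of Cai et al. (2023, Theorem 3.1). That theorem claims, under Assumption 2.1 and for $V-1\ge L\ge k$, that for all large $n$
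$$\mathcal R_{\mathrm P}(f_{\mathrm{D,E}})-\mathcal R^*_{\mathrm P}\lesssim\rho_n\quad\text{with probability at least }1-2/n^2. \tag{2}$$
Their display (18) has the subscript $\mathrm D$ on the first risk. We read this as a misprint, since their proof bounds $f_{\mathrm{D,E}}-f$ and the result is compared with a lower bound on the population excess risk.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $V-1\ge L\ge k$, and take the depth $p_n$.*

*(i) For every $n\ge2$, with probability at least $1-2/n^2$,*
$$\mathcal R_{\mathrm P}(f_{\mathrm{D,E}})-\mathcal R^*_{\mathrm P}\lesssim\rho_n+\Delta_{p_n}^2 .$$

*(ii) The bound (2) holds if $k=0$. It also holds if $k\ge1$ and $q\in C^{k-1,\alpha}$, and in particular for the uniform design.*

*(iii) Fix $q$ and the partitions $\pi_{p_n}$. Then (2) holds for every $\mathrm P$ with design density $q$ satisfying Assumption 2.1 if and only if $\Delta_{p_n}^2\lesssim\rho_n$.*

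The proof is short because the excess risk is an average over $x$. An exponential moment bound that holds for each $x$ separately passes to this average by convexity, so the boxes $A_r(x)$ never have to be controlled simultaneously. The original argument passes through a bound in the supremum norm. That bound is not part of the theorem, and we neither need nor prove it.

The same proof gives slightly more. In the cases of part (ii), the choice $2^p\asymp n^{d/(2s+d)}$ yields expected excess risk $O(n^{-2s/(2s+d)})$, with no logarithm.

### 3.2. Convergence Rates for ERTR under Rough Designs

**Theorem 3.2.** *Fix $d\ge1$, $V-1\ge L\ge0$ and a non-integer $\beta>0$. There is a density $q\in C^{\lfloor\beta\rfloor,\beta-\lfloor\beta\rfloor}$ with $1/2\le q\le3/2$ and the following property. Let $X$ have density $q$, let $f(x)=x_1$, and let $Y=f(X)+\varepsilon$, where $\varepsilon$ is an independent uniform sign. Then for all $n\ge3$, all depths $p$ and all partitions $\pi_p$,*
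$$\mathbb E\,\mathcal R_{\mathrm P}(f_{\mathrm{D,E}})-\mathcal R^*_{\mathrm P}\gtrsim n^{-\frac{2(\beta+1)}{2(\beta+1)+d}} . \tag{3}$$

This model satisfies Assumption 2.1 for all $k$ and $\alpha$, with $M=2$. Since $|f_{\mathrm{D,E}}|\le2W$, the bound (2) would imply expected excess risk $O(\rho_n+n^{-2})$. This contradicts (3) whenever $\beta<s-1$, and such a $\beta$ exists for every $k\ge1$. Hence Assumption 2.1 alone does not imply (2), whatever depth is used. Moreover, the smoothness $s-1$ required of $q$ in Theorem 3.1(ii) cannot be replaced by any smaller exponent.

### 3.3. Convergence Rates for RTR in $C^{k,\alpha}$

**Theorem 3.3.** *Let $\mathrm P_X$ be uniform, let $\operatorname{Var}(Y\mid X)=\sigma^2\in(0,\infty)$, and let $f\in C^{k,\alpha}$, $k\ge1$, be nonconstant. Then for all $n\ge2$, all depths $p$ and all partitions $\pi_p$,*
$$\mathbb E\,\mathcal R_{\mathrm P}(f_{\mathrm D})-\mathcal R^*_{\mathrm P}\gtrsim n^{-2/(2+d)} .$$

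Theorem 3.1(ii) covers the uniform design. The conclusion of Cai et al. (2023) that extrapolation strictly improves the rate in that setting is therefore correct.

## 4. An Example

The failure of (2) can be seen by hand in the smallest case. Take $d=1$, $V=2$ and $L=1$, so that $f_{\mathrm{D,E}}=2f_{\mathrm D,1/2}-f_{\mathrm D,1}$. Let $Y=X+\varepsilon$ with an independent uniform sign $\varepsilon$. Let $q=3/5$ on $[0,1/3)$ and $q=6/5$ on $[1/3,1]$.

At any depth, rescale the cell containing $1/3$ to $[0,1]$. The jump of $q$ then lies at $2/3$ or at $1/3$.

- If it lies at $2/3$, the cell has mean $7/12$. The bias at the left end is $2\cdot\frac14-\frac7{12}=-\frac1{12}$.
- If it lies at $1/3$, the cell has mean $17/30$. The bias at the right end is $2\cdot\frac34-\frac{17}{30}-1=-\frac1{15}$.

On this cell, $Hf-f$ is thus $h$ times one of two fixed continuous functions of the rescaled variable, neither identically zero. Hence $\|Hf-f\|^2\gtrsim h^3$. By Proposition A.4 below, the expected excess risk is at least of order $n^{-3/4}$. For $k=\alpha=1$, the bound (2) would give $(\log n/n)^{4/5}$.

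## 5. Conclusion

The convergence rate of ERTR follows from one Taylor expansion and one pointwise tail bound, provided that the population estimator nearly reproduces polynomials. This proviso is necessary. It is automatic for $k=0$ and for the uniform design, and it holds when the density has one derivative fewer than the regression function. It can fail at every lower Hölder exponent.

---

Appendix A states the error bounds, and Appendix B proves them together with the theorems. No result of Cai et al. (2023) is used.

## A. Error Analysis

### A.1. Upper Bound for the Convergence Rates

We use the decomposition
$$\|f_{\mathrm{D,E}}-f\|\le\|f_{\mathrm{D,E}}-Hf\|+\|Hf-f\| \tag{4}$$
into a sample error and an approximation error. In the next three propositions, Assumption 2.1 holds, $V-1\ge L\ge k$, and the depth $p$ is arbitrary.

**Proposition A.1.** *Let $\tau^2:=18M^2V^d\,2^p/(\underline c\,n)$. Then*
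$$\mathbb E\exp\Big(\frac{\|f_{\mathrm{D,E}}-Hf\|^2}{W^2\tau^2}\Big)\le2 .$$
*Consequently, $\|f_{\mathrm{D,E}}-Hf\|^2$ has expectation at most $W^2\tau^2$, and it is at most $2W^2\tau^2\log n$ with probability at least $1-2/n^2$.*

**Proposition A.2.** *We have $\|Hf-f\|\lesssim h^s+\Delta_p$. If $k=0$ or $\mathrm P_X$ is uniform, then $\Delta_p=0$.*

**Proposition A.3.** *If $k\ge1$ and $q\in C^{k-1,\alpha}$, then $\Delta_p\lesssim h^s$.*

### A.2. Lower Bound for the Convergence Rates

The next proposition reduces Theorems 3.2 and 3.3 to deterministic statements. It does not require $Y$ to be bounded.

**Proposition A.4.** *Let $0<\underline c\le q\le\overline c$, let $f$ be bounded with $\|f\|>0$, and let $\operatorname{Var}(Y\mid X)=\sigma^2\in(0,\infty)$. Then for $n\ge2\overline c$,*
$$\mathbb E\|f_{\mathrm{D,E}}-f\|^2\gtrsim\|Hf-f\|^2+\min\{1,2^p/n\}.$$
*In particular, if $\|Hf-f\|\gtrsim h^\gamma$ for some $\gamma>0$, then $\mathbb E\|f_{\mathrm{D,E}}-f\|^2\gtrsim n^{-2\gamma/(2\gamma+d)}$.*

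## B. Proofs

### B.1. Proofs of the Upper Bound

We use Hoeffding's inequality (Hoeffding, 1963): the average of $N$ independent variables with values in $[-M,M]$ deviates from its mean by more than $t$ with probability at most $2\exp(-Nt^2/(2M^2))$.

The other devices are also standard. Conditioning on a binomial count is the usual way to analyze partitioning estimates (Györfi et al., 2002, Chapter 4). The Jensen step is the convexity underlying Orlicz norms (van der Vaart & Wellner, 1996, Section 2.2). Dividing two Taylor expansions, as in Proposition A.3, follows Okuno & Shimodaira (2020). That $s-1$ derivatives of the density suffice was shown for debiased Mondrian forests by Cattaneo et al. (2023).

*Proof of Proposition A.1.* Fix $x$ and $i$, and put
$$Z_i(x):=f_{\mathrm D,r_i}(x)-\mathbb E\big(Y\mid X\in A_{r_i}(x)\big).$$
The number $N$ of sample points in $A_{r_i}(x)$ is binomial with parameters $n$ and $\mu\ge\underline c\,V^{-d}2^{-p}$. Given which indices fall in this box, the corresponding responses are independent, with the law of $Y$ given $X\in A_{r_i}(x)$.

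Let $0<t\le2M$ and $u:=t^2/(2M^2)\le2$. Then $1-e^{-u}\ge u/(1+u)\ge u/3$. Hoeffding's bound, which is trivially valid when $N=0$, gives
$$\mathbb P(|Z_i(x)|>t)\le2\,\mathbb Ee^{-Nu}=2\big(1-\mu(1-e^{-u})\big)^n\le2e^{-n\mu u/3}\le2e^{-3t^2/\tau^2}.$$
The final bound also holds for $t>2M$, because $|Z_i(x)|\le2M$. Integrating the tail,
$$\mathbb E\,e^{Z_i(x)^2/\tau^2}\le1+\int_0^\infty e^y\cdot2e^{-3y}\,dy=2 .$$
Now $f_{\mathrm{D,E}}-Hf=\sum_iw_iZ_i$. Jensen's inequality, applied to the square and then to the exponential, yields
$$\exp\Big(\frac{\|f_{\mathrm{D,E}}-Hf\|^2}{W^2\tau^2}\Big)\le\sum_{i=1}^V\frac{|w_i|}{W}\int e^{Z_i(x)^2/\tau^2}\,d\mathrm P_X(x).$$
The right-hand side has expectation at most $2$. The two consequences follow from $1+y\le e^y$ and from Markov's inequality. ∎

*Proof of Proposition A.2.* Write the Taylor polynomial of $f$ at $x$ as $T_x=\sum_{|\nu|\le k}c_\nu(x)g_\nu$. Its coefficients are bounded uniformly in $x$. We have $T_x(x)=f(x)$, and $|f-T_x|\lesssim h^s$ on $A(x)$. Therefore
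$$Hf(x)-f(x)=(HT_x)(x)-T_x(x)+O(h^s)=\sum_{|\nu|\le k}c_\nu(x)\big(Hg_\nu(x)-g_\nu(x)\big)+O(h^s).$$
Taking norms proves the first assertion.

If $k=0$, the only monomial is $1$, and $H1=1$ by (1). If $\mathrm P_X$ is uniform, then $Hg_\nu(x)$ is the average over $z\in A(x)$ of $\sum_iw_i\,g_\nu(x+r_i(z-x))$, and this sum equals $g_\nu(x)$ by (1). ∎

*Proof of Proposition A.3.* Fix $x$ and a monomial $g$ of degree at most $k$. Let $U$ be uniform on $(A(x)-x)/h$, so that $\|U\|_\infty\le2$. For $t=rh\in(0,h]$, the point $x+tU$ is uniform on $A_r(x)$. With $Q(t):=\mathbb E\,q(x+tU)\ge\underline c$, we get
$$\mathbb E\big(g(X)\mid X\in A_r(x)\big)-g(x)=t\cdot\frac1{Q(t)}\cdot\mathbb E\Big[\frac{g(x+tU)-g(x)}{t}\,q(x+tU)\Big]. \tag{5}$$

Call a function of $t\in(0,h]$ *regular* if it is a polynomial of degree at most $k-1$ with $O(1)$ coefficients, plus $O(t^{s-1})$. Sums of regular functions are regular, and so are products, because $t^k\le t^{s-1}\le1$. The difference quotient in (5) is such a polynomial, and $q(x+tU)$ is regular by Taylor's formula, both uniformly in $U$. Hence $Q$ and the last expectation in (5) are regular.

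The function $1/Q$ is regular as well. Indeed, $\eta:=1-Q/q(x)$ is regular, and
$$\frac1Q=\frac{1+\eta+\dots+\eta^{k-1}}{q(x)}+\frac{\eta^k}{Q}.$$
Here $\eta=O(t^\alpha)$ if $k=1$ and $\eta=O(t)$ if $k\ge2$, so $\eta^k=O(t^{s-1})$ in both cases.

Thus (5) is $t$ times a regular function. It is therefore a polynomial in $r$ of degree at most $k$ that vanishes at zero, plus $O(h^s)$. By (1), $|Hg(x)-g(x)|\lesssim h^s$. ∎

*Proof of Theorem 3.1.* At depth $p_n$, both $h^{2s}$ and $\tau^2\log n$ are of order $\rho_n$. Part (i) follows from (4) and Propositions A.1 and A.2. Part (ii) then follows from the bounds on $\Delta_p$ in Propositions A.2 and A.3.

In part (iii), sufficiency is given by (i). For necessity, take $Y=Mg_\nu(X)$ with $|\nu|\le k$. For large $n$, the events in (2) and Proposition A.1 intersect, and on their intersection
$$M\|Hg_\nu-g_\nu\|\le\|Hf-f_{\mathrm{D,E}}\|+\|f_{\mathrm{D,E}}-f\|\lesssim\rho_n^{1/2}.$$
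The left-hand side is deterministic, and there are finitely many $\nu$. ∎

The remark on the expected risk in Section 3.1 follows in the same way from the expectation bound in Proposition A.1.

### B.2. Proofs of the Lower Bounds

#### B.2.1. Proofs Related to Section A.2

*Proof of Proposition A.4.* Write $\mathcal E:=\mathbb E\|f_{\mathrm{D,E}}-f\|^2$ and $\lambda:=n2^{-p}$. We first show that $\mathcal E\gtrsim\min\{1,1/\lambda\}$.

If $\lambda<1$, then $A(x)$ contains no sample point with probability at least $(1-\overline c/n)^n\ge4^{-\overline c}$. On this event $f_{\mathrm{D,E}}(x)=0$. Hence $\mathcal E\ge4^{-\overline c}\|f\|^2$.

If $\lambda\ge1$, write $f_{\mathrm{D,E}}(x)=\sum_l\omega_lY_l$. The weights $\omega_l$ depend only on $x$ and the covariates, and they vanish except at the $N$ sample points in $A(x)$. Let $G$ be the event that $A_{1/V}(x)$ contains a sample point, so that $\mathbb P(G)\ge1-\exp(-\underline cV^{-d})$. On $G$ all $V$ boxes are nonempty, so $1=\sum_l\omega_l\le(N\sum_l\omega_l^2)^{1/2}$. By the Cauchy–Schwarz inequality,
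$$\mathbb P(G)^2\le\mathbb EN\cdot\mathbb E\sum_l\omega_l^2\le\overline c\,\lambda\;\mathbb E\sum_l\omega_l^2 .$$
The variance of $f_{\mathrm{D,E}}(x)$ given the covariates is $\sigma^2\sum_l\omega_l^2$. Integrating over $x$ gives $\mathcal E\gtrsim1/\lambda$.

Next, $\mathbb Ef_{\mathrm D,r}(x)$ equals $\mathbb E(Y\mid X\in A_r(x))$ times the probability that $A_r(x)$ contains a sample point. Hence
$$|\mathbb Ef_{\mathrm{D,E}}-Hf|^2\lesssim\exp(-2\underline cV^{-d}\lambda)\lesssim\min\{1,1/\lambda\}\lesssim\mathcal E .$$
Since also $\|\mathbb Ef_{\mathrm{D,E}}-f\|^2\le\mathcal E$, we obtain $\|Hf-f\|^2\lesssim\mathcal E$. This proves the first assertion.

For the second, use the term $\|Hf-f\|^2$ if $h\ge n^{-1/(2\gamma+d)}$. Otherwise use $2^p/n=h^{-d}/n\ge n^{-2\gamma/(2\gamma+d)}$. ∎

#### B.2.2. Proofs Related to Section 3.2

Sums of bumps with random coefficients are a standard tool for lower bounds (see Györfi et al., 2002, Chapter 3). Here we put the bumps in the density, and position each one so that it changes exactly one term of the extrapolation.

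*Proof of Theorem 3.2.* **The densities.** Let $m$ be the largest index with $w_m\ne0$, which exists since $\sum_iw_i=1$. Choose a smooth function $\varphi$ with compact support in $\big((m-\frac12)/V,\ m/V\big)$ such that $\int\varphi=0$ and $\int y\varphi(y)\,dy=1$. For each dyadic interval $I=[a,a+\ell]\subset[0,1]$, put $\varphi_I(y):=\ell^\beta\varphi((y-a)/\ell)$. Then
$$\int\varphi_I=0,\qquad\int y\,\varphi_I(y)\,dy=\ell^{\beta+2}. \tag{6}$$
For coefficients $\xi_I\in[-1,1]$, define
$$q_1:=1+\delta\sum_I\xi_I\varphi_I,\qquad q(x):=q_1(x_1),\qquad\delta:=\frac{1-2^{-\beta}}{2\|\varphi\|_\infty}.$$
The bumps of level $j$, meaning those with $\ell=2^{-j}$, have disjoint supports. So $q$ is a density with values in $[1/2,3/2]$, and the $i$-th derivative of the sum over level $j$ is $O(2^{j(i-\beta)})$. Write $\beta=b+\theta$ with $b=\lfloor\beta\rfloor$ and $0<\theta<1$. The series can be differentiated $b$ times, and
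$$|q_1^{(b)}(y)-q_1^{(b)}(y')|\lesssim\sum_{j\ge0}\min\{2^{-j\theta},\,2^{j(1-\theta)}|y-y'|\}\lesssim|y-y'|^\theta .$$
Thus $q\in C^{b,\theta}$.

**The effect of one coefficient.** Suppose that the first side of $A(x)$ is $I=[a,a+\ell]$, and write $x_1=a+t\ell$. The first side of $A_{r_i}(x)$ is $J_i:=a+\ell\,[t(1-r_i),\ t(1-r_i)+r_i]$, and
$$Hf(x)-f(x)=B_I(x_1):=\sum_{i\le m}w_i\,\frac{\int_{J_i}y\,q_1(y)\,dy}{\int_{J_i}q_1(y)\,dy}-x_1 .$$
Let $0\le t\le1/(2V)$. For $i<m$, the interval $J_i$ misses the support of $\varphi_I$, because $t+r_i\le(m-\frac12)/V$. The interval $J_m$ contains that support, because $t\le(m-\frac12)/V$ and $r_m=m/V$. By (6), changing $\xi_I$ changes only the $m$-th numerator. Since $\int_{J_m}q_1\le\frac32\ell$, the value $B_I(x_1)$ is affine in $\xi_I$, with slope at least $\frac23\delta|w_m|\ell^{\beta+1}$ in absolute value.

Consequently, changing $\xi_I$ by an amount $\zeta$ moves $B_I$ by at least $\kappa|\zeta|\ell^{\beta+3/2}$ in $L_2(I,dy)$, where $\kappa:=\frac23\delta|w_m|(2V)^{-1/2}$. Call $I$ *quiet* if
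$$\|B_I\|_{L_2(I,dy)}<2^{-8}\kappa\,\ell^{\beta+3/2}.$$
With the other coefficients fixed, any two values of $\xi_I$ that make $I$ quiet differ by less than $2^{-7}$, by the triangle inequality.

**The choice of coefficients.** Take the $\xi_I$ independent and uniform on $[-1,1]$. Fix a level $j$, with its $K=2^j$ intervals, and condition on the coefficients of all other levels. Each $B_I$ of level $j$ then depends only on its own $\xi_I$. So these intervals are quiet independently, each with probability at most $2^{-8}$. Summing over subsets, at least $K/4$ of them are quiet with probability at most $2^K\cdot2^{-8K/4}=2^{-K}$.

Since $\sum_{j\ge0}2^{-2^j}<1$, there is a choice of coefficients for which fewer than a quarter of the intervals are quiet at every level. Fix such a choice.

**The bias.** In any partition $\pi_p$, the first sides of the cells come from at most two levels. The cells whose first side is quiet therefore have total volume at most $1/2$. On every other cell, the Lebesgue average of $(Hf-f)^2$ is at least $2^{-16}\kappa^2(h/2)^{2\beta+2}$. As $q\ge1/2$, we get $\|Hf-f\|\gtrsim h^{\beta+1}$. Proposition A.4 with $\gamma=\beta+1$ gives (3). ∎

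#### B.2.3. Proofs Related to Section 3.3

*Proof of Theorem 3.3.* Take $V=1$ and $L=0$, so that $f_{\mathrm{D,E}}=f_{\mathrm D}$ and $Hf$ is constant on each cell. Since $f$ is continuously differentiable and nonconstant, there are a coordinate $j$, a dyadic cube $S$ and a constant $c>0$ such that $\partial_jf$ has constant sign and $|\partial_jf|\ge c$ on $S$.

Let $A$ be a cell meeting $S$ in positive volume. Overlapping dyadic intervals are nested, so $A\cap S$ is a box whose $j$-th side has length $\ell\gtrsim h$. Let $U,U'$ be independent uniform points on a segment crossing this box in direction $j$. For every constant $a$,
$$\mathbb E(f(U)-a)^2\ge\tfrac12\,\mathbb E\big(f(U)-f(U')\big)^2\ge c^2\ell^2/12 .$$
Integrating over the other coordinates and summing over the cells gives $\|Hf-f\|^2\gtrsim h^2$. Proposition A.4 with $\gamma=1$ completes the proof. ∎
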